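# Conjugate Gradient Methods Can Take Exponentially Many Steps to Approximate the Analytic Center of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Mizuno proved that $n$ line searches along conjugate directions fixed in advance give quadratic convergence to the analytic center of a polytope in $R^n$. They asked whether conjugate gradient methods admit a similar result. We show that the classical unpreconditioned methods are not even polynomial, in exact arithmetic and with exact line searches. For every $L$ we construct a parallelepiped of dimension $O(L^2)$ and a starting point within distance $2^{-L}$ of its center, both described by $O(L)$-bit numbers. From this point the Fletcher–Reeves method, the Polak–Ribière method, their hybrids, and limited memory BFGS with a prescribed constant memory all fail to halve the distance in $2^L$ iterations. If either of the first two methods is restarted with a prescribed constant period, the same failure occurs on a triangular prism in $R^3$.

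*Keywords:* Analytic center; Interior-point method; Conjugate gradient method; Limited memory BFGS method; Exponential lower bound

*AMS Subject Classification Numbers:* 90C05, 90C51, 90C53, 90C60

## 1. INTRODUCTION

Let $P=\{x\in R^n: a_i^Tx\ge b_i\ (i=1,\dots,m)\}$ be a polytope with nonempty interior. Its analytic center $\omega$ is the minimizer of the potential function
$$F(x)=-\sum_{i=1}^m\log(a_i^Tx-b_i).$$
Distances to $\omega$ are measured in the norm $\|\xi\|_\omega=\sqrt{\xi^T\nabla^2F(\omega)\xi}$.

Path-following algorithms for linear programming, such as Renegar's [17], track the centers of a shrinking family of polytopes. Their basic operation is to take a point near the current center and reduce its distance by a constant factor. One Newton step does this. Kojima, Megiddo and Mizuno showed that $n$ line searches can replace the Newton step.

THEOREM 1.1 (Theorem 1.2 of [9]) *Let $\epsilon=\|v-\omega\|_\omega\le1/6$. Starting at $v$, minimize $F$ successively along $n$ directions that are orthonormal with respect to $\nabla^2F(v)$. The final point is within distance $23\sqrt n\,\epsilon^2$ of $\omega$.*

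These directions have to be computed from the Hessian beforehand. The goal stated in [9] was to decide whether conjugate gradient methods, which build their directions from gradients alone, can serve the same purpose. We study the following methods, writing $g_k=\nabla F(x^k)$.

**Line Search Method**

*Step 0:* Put $x^0=v$, $d_0=-g_0$ and $k=1$.

*Step 1:* Let $x^k$ minimize $F$ on the line $x^{k-1}+Rd_{k-1}$. Stop if $g_k=0$.

*Step 2:* Compute $d_k$ by rule (CG) or rule (LM), the same throughout. Increase $k$ by one and return to Step 1.

**(CG)** Put $d_k=-g_k+\beta_kd_{k-1}$, where $\beta_k$ is any number in the closed interval with endpoints
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$

**(LM)** Put $d_k=-W_kg_k$, where $W_k$ is the limited memory BFGS matrix [10] formed from the last $r$ steps. Its formula is recalled in Section 2.1.

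The endpoints in (CG) give the Fletcher–Reeves [5] and Polak–Ribière [14] methods. Since line searches are exact, (CG) also includes the Hestenes–Stiefel and Dai–Yuan methods, the nonnegative Polak–Ribière method and the usual hybrids; see [7]. To *restart* is to put $d_k=-g_k$, and the iterations between restarts form a *cycle*. The standard policies are to restart periodically, usually every $n$ iterations, or when Powell's test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ is met [16].

Our main results answer the question of [9] negatively for these methods.

THEOREM 1.2 *Fix $r\ge1$. For every positive integer $L$ there are a parallelepiped of dimension $O(L^2)$ and an interior point $v$, described by rational numbers of $O(L)$ bits each, such that $0<\|v-\omega\|_\omega\le2^{-L}$ and*
$$\|x^k-\omega\|_\omega\ge\tfrac12\|v-\omega\|_\omega\qquad(k=0,1,\dots,2^L)\tag{1}$$
*for every unrestarted run of (CG), and of (LM) with memory at most $r$. Powell's test is never met during these iterations.*

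THEOREM 1.3 *Fix $T\ge2$. For every positive integer $L$ there are a triangular prism in $R^3$ and an interior point $v$, of encoding length $O(L)$, such that $0<\|v-\omega\|_\omega\le2^{-L}$ and (1) holds for the Fletcher–Reeves and Polak–Ribière methods whenever every cycle has between $2$ and $T$ iterations. If $T\le3$, this is true of every rule (CG).*

The implied constants depend on $r$ and $T$, respectively. Taking products with intervals extends Theorem 1.3 to every fixed dimension $n\ge3$, so it covers restarts every $n$ iterations. Thus none of these methods can halve the distance in a number of iterations polynomial in the encoding length. The examples play the role that the Klee–Minty cubes [8] play for the simplex method.

On a strictly convex quadratic, all the unrestarted methods terminate in $n$ steps. In our examples the Hessian stays within a factor $1+O(2^{-L})$ of one fixed matrix throughout the run. This distinguishes them from the negative results of Nemirovsky and Yudin [12] and Das Gupta et al. [4], which concern the much larger class of smooth strongly convex functions. Cohen [2] proved $n$-step quadratic convergence of restarted methods in a neighborhood depending on the function. By Theorem 1.3, even halving the distance can take exponentially long from exponentially close to $\omega$. In the positive direction, Vladu [18] obtained a polynomial interior-point method from gradients alone by maintaining a full $n\times n$ matrix. We know of no earlier superpolynomial lower bound for (CG) or (LM) on the potential function of a polytope.

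The proof of Theorem 1.2 builds on three earlier ideas.

- A wrong first direction destroys finite termination on a quadratic (Crowder and Wolfe [3], Powell [15]).
- Perturbed conjugate gradient recurrences behave as if each eigenvalue were spread over a short interval (Greenbaum [6]).
- Polynomials that are small on many short intervals can require large degree (Musco, Musco and Sidford [11]).

The last result limits what Greenbaum's upper bound can prove, but does not show that any actual run is slow. We supply that step. The first iteration leaves a small angular momentum in many two-dimensional eigenspaces, and its approximate conservation forces slow convergence.

## 2. BASIC ANALYSIS

### 2.1. Symbols and Notation

Let $s_k$ be the multiple of $d_k$ with $g_k^Ts_k=1$, and write $x^{k+1}=x^k-t_ks_k$. Let $H_k$ be the average of $\nabla^2F$ over this step. Put
$$y_k=g_k-g_{k+1},\qquad \rho_k=\|g_k\|^{-2}.$$
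Exact line search gives
$$g_{k+1}^Ts_k=0,\qquad y_k=t_kH_ks_k,\qquad s_k^Ty_k=1.\tag{2}$$

Under (CG) we have $s_k=-\rho_kd_k$. With $\theta_k=\beta_k/\beta_k^{FR}$, therefore,
$$s_k=\theta_ks_{k-1}+\rho_kg_k,\qquad s_k^Ty_{k-1}=\theta_k-\theta_k^{PR},\tag{3}$$
where $\theta_k$ lies between $1$ and $\theta_k^{PR}=1-\rho_kg_k^Tg_{k-1}$.

Under (LM), the matrix $W_k$ is obtained from $\gamma_kI$ by the updates
$$W\leftarrow(I-s_jy_j^T)W(I-y_js_j^T)+t_js_js_j^T\qquad(j=\max(0,k-r),\dots,k-1).\tag{4}$$
We allow either customary scaling, $\gamma_k=1$ or $\gamma_k=t_{k-1}/\|y_{k-1}\|^2$. Immediately after update $j$ we have $Wy_j=t_js_j$. The update increases $W^{-1}$ by at most $y_jy_j^T/t_j$ in the semidefinite order.

Since $g_1^Tg_0=0$, both rules give
$$s_0=\rho_0g_0,\qquad s_1=s_0+\rho_1g_1.\tag{5}$$

### 2.2. Polynomials on Short Intervals

The following lemma and its weighted averaging proof are a variant of the lower bound in [11].

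LEMMA 2.1 *Divide each interval $[2^i,2^{i+1}]$, $i=0,\dots,B-1$, into $J$ equal cells, and choose in each of these cells a subinterval of length at least $2^ie^{-J}$. If $p$ is a polynomial of degree at most $k$ with $p(0)=1$, then the maximum of $|p|$ on the chosen subintervals is at least $\exp(-100k\cdot0.99^B)$.*

*Proof* For $\zeta>0$, average $\log|1-z/\zeta|$ over each chosen subinterval of $[2^i,2^{i+1}]$, and let $U_i$ be the mean of these $J$ averages. Suppose $2^l\le\zeta<2^{l+1}$. Directly,
$$U_i\ge-2^{i+2-l}\quad(i\le l-2),\qquad U_{l+2}\ge0,\qquad U_i\ge1\quad(i\ge l+3).$$

If $|i-l|\le1$, then $|1-z/\zeta|\ge2^{-i}|z-\zeta|/4$. Measure lengths in units of $2^i$. At most three cells are closer than $1/J$ to $\zeta$, and on each of their subintervals the average of $\log|z-\zeta|$ is at least $-J-2$. The other cells contribute at least $2\sum_{j=1}^J\log(j/J)\ge-2J$. Hence $U_i\ge-13$.

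Put $\mu=0.99$. If $l\ge-3$, these bounds give
$$\sum_{i=0}^{B-1}\mu^iU_i\ge-42\mu^{l-2}+100(\mu^{l+3}-\mu^B)\ge-100\mu^B.$$
If $l<-3$, the sum is nonnegative. Now add this inequality over the moduli of the roots of $p$, using $|1-z/\zeta|\ge|1-z/|\zeta||$ for $z>0$ and complex $\zeta$. Since $\sum_i\mu^i\ge1$, the lemma follows. ∎

### 2.3. Perturbed Products of Matrices of Order Two

LEMMA 2.2 *Let $Y_0,\dots,Y_l$ and $T_1,\dots,T_l$ be $2\times2$ matrices with $\det T_i=1$, $\|Y_i\|\le\Lambda$ and $\|Y_i-T_iY_{i-1}\|\le\eta$, where $0<\eta\le\Lambda$. If $|\det Y_0|\ge5l\Lambda\eta$, then*
$$T_l\cdots T_1Y_0=Y_lZ\quad\text{with }\|Z\|\le2.$$

*Proof* Let $E_i=Y_i-T_iY_{i-1}$. Since $\det Y_{i-1}=\det(Y_i-E_i)$, consecutive determinants differ by at most $3\Lambda\eta$. Thus $|\det Y_i|\ge2l\Lambda\eta$, and
$$\|Y_i^{-1}\|=\frac{\|Y_i\|}{|\det Y_i|}\le\frac1{2l\eta}.$$
Now $T_iY_{i-1}=Y_i(I-Y_i^{-1}E_i)$. Hence $Z$ can be taken to be a product of $l$ matrices of norm at most $1+1/(2l)$. ∎

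## 3. PROOF OF THEOREM 1.2

Put $K=2^L$ and $\epsilon=K^{-A}$. In this section $O^*(X)$ denotes a quantity of norm at most $K^CX$, and $\Omega^*(X)$ one of norm at least $K^{-C}X$. The exponent $C$ may depend on $r$, but not on $A$, $L$ or the iteration index.

We choose the integer $A$ last, much larger than all these exponents. Then, for example, every quantity $O^*(\epsilon^2)$ below is smaller than $\epsilon^{3/2}$. It suffices to treat $L$ large in terms of $r$ and $A$.

### 3.1. The Parallelepiped and the First Step

Take the cells of Lemma 2.1 with $B=100L$ and $J=B+2AL$. In the left half of each cell choose $r$ numbers of the form $\lambda_i=2D_i^2$, with $D_i>0$ rational of $O(L)$ bits. Arrange that all $N=rJB=O(L^2)$ numbers $\lambda_1,\dots,\lambda_N$ are at least $1/K$ apart. Put $D_0=\lambda_0=1/2$ and $D=\operatorname{diag}(D_0,\dots,D_N)$.

Let $Q=I-c\,\mathbf 1\mathbf 1^T$ be the reflection of $R^{N+1}$ with $c=2/(N+1)$. Write points as
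$$(x',x'',x_*)\in V'\oplus V''\oplus R,\qquad V'=R^N,\quad V''=R^{N+1},$$
and define $P$ by
$$|D_ix'_i|\le1\quad(1\le i\le N),\qquad |(QDx'')_i|\le1\quad(0\le i\le N),\qquad |\epsilon^3x_*|\le1.$$

The function $F$ is even, so $\omega=0$. The matrix $H=\nabla^2F(0)$ is diagonal, and for $i\ge1$ it equals $\lambda_iI$ on the coordinate plane $(x'_i,x''_i)$. Everywhere in the interior, $\nabla^2F\succeq H$, and $H\succeq\frac12I$ on $V'\oplus V''$. Let $w=(1,\dots,1)\in V'$.

LEMMA 3.1 *There is a point $v$ with rational coordinates of $O(L)$ bits such that $v_*=\epsilon^{-3}/(2K)$, $\|v\|_\omega=(1+o(1))/(\sqrt2K)$, and:*

(a) *$g_1=\epsilon w+O^*(\epsilon^2)$, and the first step changes $x_*$ by $O^*(\epsilon^3)$;*

(b) *$\|g_0\|$ and $t_0$ are both $O^*(1)$ and $\Omega^*(1)$;*

(c) *the unit vector $u=g_0/\|g_0\|$ is within $O^*(\epsilon)$ of $V''$, and $u''_i=\Omega^*(1)$ for every $i\ge1$.*

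*Proof* Let $\Phi$ be the restriction of $F$ to $V''$. With cubes taken componentwise,
$$\nabla\Phi(x)=Hx+2DQ(QDx)^3+O^*(\|x\|^5)$$
near zero. Let $\hat x$ minimize $\Phi$ on a small sphere $\|x\|=\delta$. Comparison with $\delta e_0$ gives $\hat x=\delta e_0+O^*(\delta^2)$, after a change of sign if necessary.

The Lagrange condition $\nabla\Phi(\hat x)=\nu\hat x$ now gives $\nu=\frac12+O^*(\delta^2)$ and
$$(\nu-\lambda_i)\hat x_i=\tfrac14D_i\delta^3[Q(Qe_0)^3]_i+O^*(\delta^4)\qquad(i\ge1).$$
Here $[Q(Qe_0)^3]_i=-c((1-c)^3+c^2-Nc^3)$ has modulus at least $c/2$. Fix $\delta\le K^{-2}$ to be a sufficiently small power of $K$, with exponent independent of $A$. Then every $\hat x_i$ is $\Omega^*(1)$.

Take $v''=\hat x$ and $v'=\epsilon(I-H/\nu)^{-1}H^{-1}w$, both rounded to within $\epsilon^2$. The last component of $g_0$ is at most $\epsilon^3$, and (c) follows.

At $v-g_0/\nu$ the gradient is $\epsilon w+O^*(\epsilon^2)$, whose inner product with $g_0$ is $O^*(\epsilon^2)$. The second derivative of $\tau\mapsto F(v-\tau g_0)$ is $\Omega^*(1)$. So the exact step length is $\tau=1/\nu+O^*(\epsilon^2)$, which proves (a) and (b). Finally, $\|v\|_\omega$ is dominated by the contribution of $v_*$. ∎

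### 3.2. The Later Iterations

Replace $F(x)$ by $\epsilon^{-2}F(\epsilon x)$. This divides iterates and gradients by $\epsilon$, and changes neither the Hessians nor the methods. We now have
$$g_1=w+O^*(\epsilon),\qquad s_0=\zeta_1u,\qquad g_0=u/\zeta_1,$$
where $\zeta_1/\epsilon$ and $\epsilon^2t_0$ are both $O^*(1)$ and $\Omega^*(1)$.

From here on, $r$ denotes the actual memory of (LM), and $r=1$ for (CG). Each cell contains at least $r$ eigenvalues. Put
$$G_j=\max\{|g_i^Tg_j|:\ \max(1,j-r)\le i<j\}.$$
Call an index $j\ge2$ *regular* if
$$s_j=s_{j-1}+\rho_jg_j+\zeta_ju+f_j,\qquad \|f_j\|\le\epsilon^{3/2},\qquad G_j\le\epsilon^{3/2},\tag{6}$$
with $\zeta_j=O^*(\epsilon)$ for $j\le r$ and $\zeta_j=0$ for $j>r$. Define polynomials by
$$p_1=1,\quad q_1=\rho_1,\qquad p_{j+1}=p_j-t_jzq_j,\quad q_{j+1}=q_j+\rho_{j+1}p_{j+1}.$$
Then $p_j(0)=1$ and $\deg p_j<j$.

The next three lemmas assume the following induction hypothesis.

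**(H)** *We have $2\le k\le K$, the indices $2,\dots,k-1$ are regular, and $g_j=\Omega^*(1)$ for $1\le j<k$.*

LEMMA 3.2

(a) *For $1\le j<k$, the quantities $s_j,t_j,1/t_j,g_{j+1}$ are $O^*(1)$, and $H_j=H+O^*(\epsilon^2)$. In the original scale, $x_*$ moves by at most $1$ during the first $k$ steps.*

(b) *For $1\le j\le\min(k,2r)$ we have $g_j=p_j(H)w+O^*(\epsilon)$ and $u^Tg_j=O^*(\epsilon)$. If also $j<k$, then $s_j=q_j(H)w+O^*(\epsilon)$.*

(c) *$g_i^Ts_j=O^*(\epsilon)$ whenever $0\le j<i\le\min(k,j+2r)$.*

*Proof* (a) Summing (6) gives $s_j=O^*(1)$. Suppose that $x_*$ has moved by at most $1$ up to $x^j$, in the original scale. In that scale its term in $F$ has decreased by at most $\epsilon^3$. Since $F(x^j)\le F(x^1)$, the other coordinates of $x^j$ are $O^*(\epsilon)$.

In the new scale, therefore, $g_j=O^*(1)$, and its last component is at most $\epsilon^2$. From $g_j^Ts_j=1$, the part of $s_j$ in $V'\oplus V''$ has norm at least $1/(2\|g_j\|)$. By (2), $t_j\le8\|g_j\|^2$. So the next step has length $O^*(\epsilon)$ in the original scale, and $K$ such steps have total length less than $1$. This closes the induction on $j$.

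As $F$ is even, $H_j=H+O^*(\epsilon^2)$. Then (2) gives $1/t_j=O^*(1)$. We also obtain the approximate symmetry
$$s_i^Ty_j/t_j=s_j^Ty_i/t_i+O^*(\epsilon^2)\qquad(1\le i,j<k).\tag{7}$$

(b) Apply (2) and (6) a bounded number of times, and note that $p_j(H)w\in V'$.

(c) The argument follows Paige's analysis of local orthogonality [13]. Write $\approx$ for equality up to $O^*(\epsilon)$. The claim for $i-j=1$ is (2). Assume it for $i-j\le d$, and put $X_j=g_{j+d+1}^Ts_j$. Then $X_0\approx0$, because $s_0\approx0$. For $j\ge1$, (6) and (7) give
$$X_j\approx-\frac{t_{j+d}}{t_j}s_{j+d}^Ty_j,$$
$$s_{j+d}^Ty_j\approx\left[s_{j+d-1}^Ty_j-\rho_{j+d}g_{j+d}^Tg_{j+1}\right]+\rho_{j+d}g_{j+d}^Tg_j.$$

For $d=1$ the bracket is $1-1=0$. For $d\ge2$ both its terms are $\approx0$, by the assumption, (7), and the relation $\rho_ig_i\approx s_i-s_{i-1}$. The same relation gives $\rho_jg_{j+d}^Tg_j\approx-X_{j-1}$. Hence
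$$X_j\approx\frac{t_{j+d}\rho_{j+d}}{t_j\rho_j}X_{j-1}.$$
A product of consecutive multipliers telescopes to at most $d$ factors $t_i\rho_i$ over at most $d$ such factors, so it is $O^*(1)$. There are at most $K$ error terms. Thus $X_j\approx0$. ∎

LEMMA 3.3 *We have $g_k=\Omega^*(1)$, with an exponent determined by the bounds for the indices at most $r$.*

*Proof* If $k\le r$, Lagrange interpolation at $r$ eigenvalues and $p_k(0)=1$ give $p_k(H)w=\Omega^*(1)$. Lemma 3.2(b) finishes this case.

Let $k>r$. For a plane $(x'_i,x''_i)$, let $Y(g,s)$ be the $2\times2$ matrix whose rows are the components of $g$ and $s$ in that plane. Its determinant is the angular momentum mentioned in the introduction. For $z\in[\lambda_i,\lambda_i+\epsilon^2]$,
$$\begin{aligned}
Y(g_{j+1},s_j)&=\begin{pmatrix}1&-t_jz\\0&1\end{pmatrix}Y(g_j,s_j)+O^*(\epsilon^2),\\
Y(g_j,s_j-\zeta_ju)&=\begin{pmatrix}1&0\\\rho_j&1\end{pmatrix}Y(g_j,s_{j-1})+O^*(\epsilon^{3/2}),
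\end{aligned}\tag{8}$$
for $1\le j<k$ and $2\le j<k$, respectively.

Let $Y_0=Y(g_r,s_r)$. Taking determinants in (8), and using (5) and Lemma 3.2(b), we find
$$\det Y_0=u''_i\,\pi(\lambda_i)+O^*(\epsilon^{3/2}),\qquad \pi=\sum_{j=1}^r\zeta_jp_j.$$
Moreover, since $G_j\le\epsilon^{3/2}$,
$$w^T\pi(H)w=\sum_{j=1}^r\zeta_jg_1^Tg_j+O^*(\epsilon^2)=\zeta_1\|g_1\|^2+O^*(\epsilon^2)=\Omega^*(\epsilon).$$
So $\pi$ is $\Omega^*(\epsilon)$ at some eigenvalue. Its degree is less than $r$. By Lagrange interpolation, it is therefore $\Omega^*(\epsilon)$ at one of the eigenvalues in *each* cell. Select one such $\lambda_i$ per cell. For its plane, $\det Y_0=\Omega^*(\epsilon)$.

The first column of $Y_0$ is $(p_r(z),q_r(z))^T+O^*(\epsilon)$. Consequently
$$\|Y_0^{-1}(p_r(z),q_r(z))^T\|\le K^{C_1},$$
where $C_1$ depends only on the bounds for indices at most $r$.

Apply Lemma 2.2 to the steps (8) leading from $Y_0$ to $Y(g_k,s_{k-1})$. Here $\zeta_j=0$, $l\le2K$, $\Lambda=O^*(1)$ and $\eta=O^*(\epsilon^{3/2})$, so its hypothesis holds. The product of the triangular matrices sends $(p_r,q_r)^T$ to $(p_k,q_{k-1})^T$. Reading off the first row gives
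$$|p_k(z)|\le2K^{C_1}\|g_k\|\qquad(\lambda_i\le z\le\lambda_i+\epsilon^2).$$

Since $\epsilon^2\ge2^Be^{-J}$, Lemma 2.1 applies to the selected intervals. For large $L$ and $k\le2^L$, it gives $\max|p_k|\ge1/2$. Hence $\|g_k\|\ge K^{-C_1}/4$. ∎

LEMMA 3.4 *The index $k$ is regular.*

*Proof for (CG)* By (5) and Lemma 3.2(b),
$$\rho_1g_1^Tg_2=-\zeta_1u^Tg_2=O^*(\epsilon^2).$$
For $2\le j<k$, (2) and (3) give
$$\rho_jg_j^Tg_{j+1}=\theta_js_{j-1}^Ty_j,\qquad |s_j^Ty_{j-1}|\le\rho_jG_j.$$
Together with (7), these imply
$$G_{j+1}/t_j\le|\theta_j|\left(G_j/t_{j-1}+O^*(\epsilon^2)\right).$$
As $|\theta_j-1|\le\rho_jG_j\le1/K$, we obtain $G_k=O^*(\epsilon^2)$. Then $f_k=(\theta_k-1)s_{k-1}=O^*(\epsilon^2)$.

*Proof for (LM)* For each $j<k$, including $j=0$, the numbers $\|s_j\|\|y_j\|$, $t_j\|s_j\|^2$ and $\|y_j\|^2/t_j$ are $O^*(1)$. So are the scalings $\gamma_j$ $(1\le j\le k)$ and their reciprocals. Hence all matrices arising in (4), and their inverses, are $O^*(1)$.

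We first show that
$$s_i^Ty_j,\ y_i^Ts_j=O^*(\epsilon^2)\qquad(1\le j<i<k,\ i-j\le r).\tag{9}$$
Use induction on $i-j$. In the formation of $W_i$, the equality $Wy_j=t_js_j$ holds after update $j$. By the induction hypothesis, later updates preserve it up to $O^*(\epsilon^2)$. Also
$$g_i^Ts_j=-\sum_{j<l<i}y_l^Ts_j=O^*(\epsilon^2).$$
Thus $s_i^Ty_j=g_i^TW_iy_j/(g_i^TW_ig_i)=O^*(\epsilon^2)$, and (7) completes the proof of (9). The same summation gives
$$g_k^Ts_j=O^*(\epsilon^2)\qquad(\max(1,k-r-1)\le j<k).\tag{10}$$

Next we compute $W_kg_k$. Update $0$ is used only when $k\le r$. In that case $u^Tg_k=O^*(\epsilon)$, $s_0=\zeta_1u$ and $y_0=u/\zeta_1-g_1$. Substitution in (4) shows that this update changes $Wg_k$ from $\gamma_kg_k$ to
$$\gamma_kg_k+O^*(\epsilon)u+O^*(\epsilon^2).$$
By (10), each update $j\ge1$ multiplies $Wg_k$ by $I-s_jy_j^T$, up to $O^*(\epsilon^2)$. Use (9), and $y_j^Tu=O^*(\epsilon)$ when $k\le r$. After division by $g_k^TW_kg_k=\gamma_k\|g_k\|^2+O^*(\epsilon^2)$, we get
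$$s_k=\rho_kg_k-\rho_k\sum_{j=j_0}^{k-1}(y_j^Tg_k)s_j+\zeta_ku+O^*(\epsilon^2).$$
Here $j_0=\max(1,k-r)$, and $\zeta_k$ is as required in (6). Since $y_j=g_j-g_{j+1}$, this is the recurrence in (6) with
$$f_k=\sum_{j=j_0}^{k-1}O^*(G_k)s_j+O^*(\epsilon^2).\tag{11}$$
The earlier vectors $f_i$ were defined in the same way and have the same form.

For $j_0\le i<k$ with $i\ge2$,
$$\rho_ig_i^Tg_k=(s_i-s_{i-1}-\zeta_iu-f_i)^Tg_k.$$
For $i=1$ the terms $s_{i-1}$ and $f_i$ are absent. The first two terms contribute $O^*(\epsilon^2)$ by (10). The third occurs only if $k\le2r$, and contributes $O^*(\epsilon^2)$ by Lemma 3.2(b). The fourth contributes $O^*(\epsilon^2)$ by (11), $G_i\le\epsilon^{3/2}$ and Lemma 3.2(c). Thus $G_k$ and $f_k$ are $O^*(\epsilon^2)$. ∎

### 3.3. Completion of the Proof

Hypothesis (H) holds for $k=2$, and Lemmas 3.3 and 3.4 carry it from $k$ to $k+1$. The exponents may increase during the first $r$ applications. After that they are fixed: the gradients have the fixed lower bound of Lemma 3.3, and the errors have the fixed bound $\epsilon^{3/2}$ in (6). Thus one value of $A$ serves for all $k\le K$.

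By Lemma 3.2(a), the coordinate $x_*$ stays within $1$ of $\epsilon^{-3}/(2K)$ in the original scale. Hence $\|x^k\|_\omega\ge(1-o(1))\|v\|_\omega$, which proves (1). Finally, $g_1^Tg_0=0$ and $\rho_kG_k=O^*(\epsilon^{3/2})$, so Powell's test is never met. ∎

## 4. PROOF OF THEOREM 1.3

We construct a prism so thin that each cycle is nearly confined to a plane. In the two remaining coordinates, a whole cycle then accomplishes only one step of steepest descent.

### 4.1. The Prism

In the coordinates $\xi$ defined by $x=(K\xi_1,\xi_2,\delta\xi_3)$, let $P$ be given by
$$|\xi_1|\le1,\quad 1+\xi_2+5\xi_3\ge0,\quad 1+2\xi_2-4\xi_3\ge0,\quad 1-3\xi_2-\xi_3\ge0.$$
All derivatives in this section are taken in $\xi$, so $F$ does not depend on $K$ or $\delta$. At the center $\omega=0$,
$$\nabla^2F=\operatorname{diag}(2,14,42),\qquad F_{223}=40,\qquad F_{233}=-108.\tag{12}$$

Put $M_0=\operatorname{diag}(K^{-2},1,0)$ and $M=M_0+\delta^{-2}e_3e_3^T$. Formula (2) and the second identity in (3) are unchanged, while
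$$s_k=\theta_ks_{k-1}+\frac{Mg_k}{g_k^TMg_k},\qquad \theta_k^{PR}=1-\frac{g_k^TMg_{k-1}}{g_k^TMg_k}.\tag{13}$$

Write $\bar\xi=(\xi_1,\xi_2)$ and $h=\partial F/\partial\xi_3$. Let $S(\bar\xi)$ be the result of one exact steepest descent step for $\xi_1^2+7\xi_2^2$, taken in the coordinates $(x_1,x_2)$. The ratio of the two gradient components in those coordinates is $\sigma=\xi_1/(7K\xi_2)$. Define
$$X=\{\bar\xi:\ 1/2\le\xi_1\le2,\ \ 1/2\le|\sigma|\le2\}.$$
Successive steepest descent gradients are orthogonal, so $S$ replaces $\sigma$ by $-1/\sigma$. On $X$ its step length is at most $5/14$, so it multiplies $\xi_1$ by $1-O(K^{-2})$.

### 4.2. One Cycle

LEMMA 4.1 *There is an integer $a=a(T)\ge2$ with the following property. Let $K\ge2$ be real, let $\epsilon>0$ be sufficiently small in terms of $K$, and let $\delta>0$ be sufficiently small in terms of $K,\epsilon$. If a cycle of a method in Theorem 1.3 starts at $\xi^0$ with*
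$$\bar\xi^0/\epsilon\in X,\qquad \epsilon^a\le|h(\xi^0)|\le\epsilon^{3/2},\tag{14}$$
*then for $2\le k\le T$,*
$$\|\bar\xi^k/\epsilon-S(\bar\xi^0/\epsilon)\|\le K^{-3},\qquad \epsilon^a\le|h(\xi^k)|\le\epsilon^{3/2}.\tag{15}$$

*Proof* Write $h_k=h(\xi^k)$. The set (14) is compact, and $\xi_3=O(\epsilon^{3/2})$ on it.

*The limit $\delta\to0$.* We have $s_0\to e_3/h_0$. The identity $g_1^TMg_0=0$ reads
$$\delta^{-2}h_1=-g_1^TM_0g_0/h_0.$$
Therefore $h_1\to0$, the vector $Mg_1$ converges, and $g_1^TMg_1$ tends to the limit of $g_1^TM_0g_1$, which is positive. So $s_1$ converges to a vector in $\operatorname{span}(M_0g_1,e_3)$.

As long as the limiting values $h_2,h_3,\dots$ are nonzero, (13) converges to
$$s_k=\theta_ks_{k-1}+e_3/h_k,\qquad \theta_k^{PR}=1-h_{k-1}/h_k\qquad(k\ge2).\tag{16}$$
In particular, $\theta_2=1$ for every rule (CG).

Exact line search is continuous in the point and the nonzero direction. By compactness, it suffices to prove (15), with strict inequalities, for the limiting iteration. All estimates below are for $\epsilon\to0$ with $K,T$ fixed, and are uniform over (14).

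*Reduction to a plane.* The limiting iterates lie in the plane $\xi^1+\operatorname{span}(M_0g_1,e_3)$. Let $\xi^*$ minimize $F$ on this plane. Then
$$\bar\xi^*/\epsilon=S(\bar\xi^0/\epsilon)+o(1).$$
Choose coordinates $(y,z)$ in the plane, centered at $\xi^*$ and with the $z$-axis parallel to $e_3$, such that
$$F=F(\xi^*)+\tfrac12(y^2+z^2)+c_0y^3+c_1y^2z+c_2yz^2+c_3z^3+O(\|(y,z)\|^4).$$
The unit vector along $M_0g_1$ has second component bounded away from zero. By (12), so are $c_1$ and $c_2$.

From now on $g_k$ and $H_k$ refer to this function of two variables. This multiplies $h_k$ by a factor bounded above and below, and preserves (2) and (16), with $(0,1)$ in place of $e_3$.

*The first three steps.* Let $\eta$ be the $y$-coordinate of $\xi^1$, and put $\varphi=c_1\eta$. Both are of exact order $\epsilon$. Write $\sim$ when componentwise ratios tend to one.

Since $h_1=0$, we have $\xi^1\sim(\eta,-\varphi\eta)$. The first step has length $O(\epsilon^{3/2})$, so the off-diagonal entry of $H_0$ is $\sim2\varphi$. From $s_1^TH_0s_0=0$ and $g_1^Ts_1=1$,
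$$s_1\sim(1,-2\varphi)/\eta.$$
This search line meets $y=0$ at $z\sim\varphi\eta$. As $F$ decreases, $\xi^2$ and all later iterates are within $O(\epsilon^2)$ of $\xi^*$. This proves the first inequality in (15) and the upper bound on $|h_k|$. It remains to bound $|h_k|$ below by a fixed power of $\epsilon$.

The $z$-coordinate of $\xi^2$ is $\sim\varphi\eta$. Using $g_2^Ts_1=0$ and (16), we obtain
$$g_2\sim\varphi\eta\,(2\varphi,1),\qquad s_2\sim\frac{(\varphi,1)}{\varphi\eta}.$$
Since $H_2=I+O(\epsilon^2)$, we have $t_2\sim\varphi^2\eta^2$. The relations $g_3=g_2-t_2H_2s_2$ and $g_3^Ts_2=0$ then give
$$g_3\sim\varphi^2\eta\,(1,-\varphi).$$
This settles $T\le3$ for every rule (CG).

*Later Fletcher–Reeves steps.* We claim that for $3\le k\le T$,
$$g_k\sim(\varphi^2\eta,h_k),\qquad h_k\sim-\varphi^2h_{k-1},\qquad s_k\sim(1/\eta,1/h_k).$$
This holds for $k=3$. If it holds for $k$, the next step has length $O(|h_k|)=O(\epsilon^4)$. So the first component of the gradient remains $\sim\varphi^2\eta$. Then $g_{k+1}^Ts_k=0$ gives $h_{k+1}\sim-\varphi^2h_k$, and (16) gives the claim for $s_{k+1}$. Thus $h_k$ has exact order $\epsilon^{2k-2}$.

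*Later Polak–Ribière steps.* Let $\hat s_k=s_k/\|s_k\|$. For $k\ge3$ we have $s_k^TH_{k-1}s_{k-1}=0$ and $H_{k-1}=I+O(\epsilon^2)$. Hence $\hat s_k$ is within $O(\epsilon^2)$ of a rotation of $\hat s_2$ through a multiple of a right angle. It is therefore nearly parallel to a coordinate axis, while both its components have modulus at least a constant times $\epsilon$. Since $g_{k+1}^Ts_k=0$,
$$|h_{k+1}|\ge\mathrm{const}\cdot\epsilon\|g_{k+1}\|.\tag{17}$$

For $j\ge2$, the position of $\xi^j$ is $g_j+O(\|g_j\|^2)$, and $g_j$ is asymptotically parallel to $s_j$. Assume $\|g_k\|=o(\|g_{k-1}\|)$, which is true for $k=3$. Then
$$H_k-H_{k-1}=-\tfrac12\nabla^3F(\xi^*)[g_{k-1}]+o(\|g_{k-1}\|),$$
and $t_k\|s_k\|\sim\|g_k\|$. Consequently
$$\begin{aligned}
|g_{k+1}^T\hat s_{k-1}|&=|t_ks_k^T(H_k-H_{k-1})\hat s_{k-1}|\\
&=\tfrac12\|g_k\|\|g_{k-1}\|\left(|\nabla^3F(\xi^*)[\hat s_{k-1},\hat s_{k-1},\hat s_k]|+o(1)\right).
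\end{aligned}$$
The third derivative here has modulus $2|c_1|+o(1)$ or $2|c_2|+o(1)$. As $g_{k+1}$ is asymptotically parallel to $s_{k-1}$, its norm has exact order $\|g_k\|\|g_{k-1}\|$. This continues the induction, and (17) gives the required bound.

Finally, take $a$ larger than all the exponents obtained for $k\le T$. ∎

### 4.3. Completion of the Proof

We use two facts from real algebraic geometry [1, Chapter 2]. A set defined by a first-order formula over the real field is semialgebraic. A positive semialgebraic function of $K$ exceeds some fixed negative power of $K$ for all large $K$.

The gradient of $F$ is rational, and an exact line search finds the unique interior zero of a directional derivative. For fixed $T$, the assertion that (14) implies (15) is therefore a first-order formula in $(K,\epsilon,\delta)$. The largest thresholds $\epsilon_0(K)\le1$ and $\delta_0(K,\epsilon)\le1$ for which Lemma 4.1 holds are thus semialgebraic. Choose an even integer $A\ge2$ with $K^{-A}<\epsilon_0(K)$ for large $K$. Then choose an integer $A'$ with $K^{-A'}<\delta_0(K,K^{-A})$ for large $K$.

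As before, we may assume that $L$ is large. Put $K=2^L$, $\epsilon=K^{-A}$ and $\delta=K^{-A'}$, and start at
$$\xi=\left(\epsilon,\ \frac{\epsilon}{7K},\ \frac{\epsilon^{3/2}}{100}\right).$$
All data have $O(L)$ bits, the distance to the center is at most $2^{-L}$, and (14) holds.

By (15) and the properties of $S$, each cycle changes $\log(\xi_1/\epsilon)$ and $\bigl|\log|\sigma|\bigr|$ by $O(K^{-2})$, with an absolute constant. Both are initially zero. Hence (14) persists for $K$ cycles, after which $\xi_1=\epsilon(1+O(1/K))$.

Along the run, $F$ decreases and $F(x)-F(\omega)=(\frac12+o(1))\|x-\omega\|_\omega^2$. Every iterate in these $K$ cycles therefore has distance $(1+o(1))\sqrt2\,\epsilon$ from $\omega$. This proves (1). ∎

## 5. CONCLUDING REMARKS

Theorem 1.1 has no counterpart for the conjugate gradient methods considered here. Allowing polynomially many iterations does not help, nor does shrinking the neighborhood to a radius that is inverse polynomial in the encoding length. The results do not apply to the linear conjugate gradient method used on a Newton equation, where the matrix is fixed and exact arithmetic gives termination in $n$ steps.

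The examples are worst-case instances, and the proofs use exact line searches and the Euclidean metric of the given coordinates. They treat the memory $r$ and the restart period $T$ as constants. We have not settled the case of a restart period that grows with the encoding length. It would also be interesting to know how much memory, as a function of $n$, the limited memory BFGS method needs in order to be polynomial.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[2] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248–259.

[3] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.*, **16** (1972), 431–433.

[4] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530, 2023.

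[5] R. Fletcher and C.M. Reeves, Function minimization by conjugate gradients, *Computer Journal*, **7** (1964), 149–154.

[6] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.*, **113** (1989), 7–63.

[7] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods, *Pacific J. Optim.*, **2** (2006), 35–58.

[8] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: O. Shisha, Ed., *Inequalities III*, Academic Press, New York, 1972, pp. 159–175.

[9] M. Kojima, N. Megiddo and S. Mizuno, A conjugate direction method for approximating the analytic center of a polytope, *J. Inequal. Appl.*, **2** (1998), 181–194.

[10] D.C. Liu and J. Nocedal, On the limited memory BFGS method for large scale optimization, *Mathematical Programming*, **45** (1989), 503–528.

[11] C. Musco, C. Musco and A. Sidford, Stability of the Lanczos method for matrix function approximation, in: *Proc. 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018.

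[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] C.C. Paige, Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix, *J. Inst. Math. Appl.*, **18** (1976), 341–349.

[14] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle*, **3** (1969), 35–43.

[15] M.J.D. Powell, Some convergence properties of the conjugate gradient method, *Mathematical Programming*, **11** (1976), 42–49.

[16] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Mathematical Programming*, **12** (1977), 241–254.

[17] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Mathematical Programming*, **40** (1988), 59–93.

[18] A. Vladu, Interior point methods with a gradient oracle, in: *Proc. 55th ACM Symposium on Theory of Computing*, 2023.
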